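# The Many-User Limit of Linear Secretive Coded Caching with Equally Loaded Shared Caches and Roaming Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secretive coded caching with shared caches, a server holding $N\ge2$ files is assisted by $\Lambda$ helper caches of size $M$. Each user stores a key of one file size and must learn nothing about the files it did not demand. We require secrecy even if a user roams and reads $\ell<\Lambda$ helper caches. The standard model is $\ell=1$.

For a fixed library and $L$ users at each cache, we determine the optimal rate of linear schemes at every $M$, up to an additive constant independent of $L$. With $n=\Lambda-\ell+1$, the trade-off is piecewise linear, with corner points
$$M=\frac{(N-1)t}{n-t},\qquad R=L\Big(\ell-1+\frac{n}{t+1}\Big),\qquad t=0,\dots,n-1 .$$
As $L\to\infty$, these points remain optimal when only the keys, or only the decoders, are required to be linear. For $\ell\ge2$ the keys must be coded: uncoded keys, which the known schemes based on placement delivery arrays use, save at most a constant over unicast. We also show that the keys can be issued before the users choose their caches, at the cost of a factor of at most $1+n^{-1/2}$ in the rate above. For unrestricted schemes, we obtain the optimal rate up to an additive constant for every association profile when $M\le (N-1)/(\Lambda-\ell)$.

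## I. Introduction

Coded caching [1] places data in caches before the demands are known, so that one transmission can serve several users. A paid service also needs each user to learn only the file it asked for. This is the secretive coded caching problem of Ravindrakumar *et al.* [2].

Meel and Rajan [4] studied this problem in the shared cache network of [3], where $K$ users are attached to $\Lambda$ helper caches. Users who share a cache need private keys of at least one file size. With keys of exactly that size and equally loaded caches, the scheme in [4] has rate $K/(t+1)$ at memory $Nt/(\Lambda-t)$. Peter, Namboodiri and Rajan [5] used placement delivery arrays (PDAs) [6] to trade rate for subpacketization. They also derived a cut-set bound and proved a multiplicative gap of $\Lambda$ for $N\ge2K$.

We address two questions raised by [5]. The first is how small the rate can be. The cut-set bound never exceeds $N/2$, whereas the known rates grow linearly with the number of users per cache. The bound therefore says little when many users share each cache. More is known for dedicated caches. Fang, Liu and Kang found the end points of that trade-off [7], a gap of $9/2$ when the demands are also private [8], and the exact trade-off for three users [9].

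The second question is whether secrecy has to depend on each user seeing a single helper cache. The caches are filled before the association, so a mobile user may read several of them before it settles. For dedicated caches, Ma and Shao [10] handle $\ell$ colluding users by raising the secret sharing threshold. For $\ell\ge2$, however, their multicast schemes need keys larger than one file.

### A. Contributions

- We construct a linear scheme with unit keys that is secretive against $\ell$ helper caches, for every association profile (Theorem 1).
- For equal loads and a fixed library, we prove that it is optimal among linear schemes at every memory, up to an additive constant independent of the load. At the corner points it is asymptotically optimal among all schemes with linear keys or linear decoders, whatever their helper placement and delivery. For $\ell=1$ and uncoded keys, the same holds at every memory (Theorem 2 and Corollary 1).
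- We give a bound for unrestricted schemes. It is tight up to an additive constant for small memories and every profile. For equal loads it is asymptotically within a factor of 2 at every memory (Theorem 3).
- We show that issuing the keys before the association costs a vanishing fraction of the rate when there are many equally loaded caches (Theorem 4).

With many users, the helper contents are much smaller than the transmission. The server could even refill the helpers after seeing the demands, at negligible cost. Our lower bounds therefore start from the keys, which cannot be replaced cheaply.

Several ingredients come from earlier work. Sharing $N-1$ file differences, and testing a scheme on demands in which most users want one reference file, are ideas from [8]. Lemma 3 adapts an argument of [7]. Our key code is modelled on the duals of the determinant codes of Elyasi and Mohajer [11], in the multilinear language of [12]. Lemma 6 is related to the rank bounds for linear regenerating codes in [13]. We also use the Harder–Narasimhan filtration [14] and a Brascamp–Lieb inequality [15], [16]. All the facts we need are proved below.

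Section II contains the preliminaries, and Sections III and IV give the model and the results. Section V describes the schemes, Section VI proves the lower bounds, and Section VII concludes.

*Notations:* $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. The $i$-th coordinate of a vector $v$ is $v(i)$. Entropies are measured in $q$-ary symbols, and all vector spaces are finite dimensional.

## II. Preliminaries

### A. Exterior Powers

Let $E_t=\bigwedge^t\mathbb F_q^D$. It has dimension $\binom Dt$, and it is zero for $t<0$ or $t>D$. For $i\in[D]$, the contraction $\iota_i:E_t\to E_{t-1}$ is the linear map
$$\iota_i(u_1\wedge\dots\wedge u_t)=\sum_{j}(-1)^{j-1}u_j(i)\,u_1\wedge\dots\wedge\widehat{u_j}\wedge\dots\wedge u_t, \tag{1}$$
where the hat marks an omitted factor. Hence
$$\iota_i(v\wedge x)=v(i)\,x-v\wedge\iota_ix. \tag{2}$$
For $t\ge1$, an element $y\in E_t$ is determined by $\iota_1y,\dots,\iota_Dy$.

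### B. Families of Subspaces

A *rank function* on a vector space $V$ is a monotone real function $h$ on its subspaces, with $h(0)=0$ and
$$h(A+T)+h(A\cap T)\le h(A)+h(T).$$
We write $h(A|T)=h(A+T)-h(T)$. One example is $\dim$. Another is the conditional entropy of a space of random variables given some fixed random variable.

Let $\mathcal A=(A_1,\dots,A_n)$ be subspaces of $V$. The next lemma is a form of the Brascamp–Lieb inequality, and its proof follows [15], [16].

**Lemma 1.** *Suppose that $c_\mu\ge0$ and $\sum_\mu c_\mu\dim(A_\mu|T)\ge\dim(V|T)$ for every subspace $T$. Then $\sum_\mu c_\mu h(A_\mu)\ge h(V)$ for every rank function $h$.*

*Proof.* We use induction on $\dim V$, the case $V=0$ being trivial. The admissible vectors $c$ form a polyhedron in the nonnegative orthant, so it suffices to treat a vertex.

Suppose that the constraint for some $T\notin\{0,V\}$ is tight. The images of the $A_\mu$ in $V/T$ satisfy the hypothesis. So do the subspaces $A_\mu\cap T$ of $T$, by tightness and the identity
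$$\dim(A_\mu\cap T|T')=\dim(A_\mu|T')-\dim(A_\mu|T)\qquad(T'\subseteq T).$$
By induction, $\sum c_\mu h(A_\mu|T)\ge h(V|T)$ and $\sum c_\mu h(A_\mu\cap T)\ge h(T)$. Add these and use $h(A_\mu|T)+h(A_\mu\cap T)\le h(A_\mu)$.

Otherwise the vertex has just one nonzero coordinate $c_\mu$. Taking $T=A_\mu$ gives $A_\mu=V$, and taking $T=0$ gives $c_\mu\ge1$. ∎

Put $\deg T=\sum_\mu\dim(A_\mu\cap T)$. This function is supermodular. For $\sigma\ge0$, the maximizers of $\deg T-\sigma\dim T$ are therefore closed under sums. Let $F_{\mathcal A}(\sigma)$ be the largest maximizer. It equals $V$ at $\sigma=0$ and is zero for $\sigma>n$.

**Lemma 2.** *Let $F=F_{\mathcal A}(\sigma)$. For every subspace $T$,*
$$\sum_\mu\dim(A_\mu\cap F|T)\ge\sigma\dim(F|T), \tag{3}$$
$$\sum_\mu\dim(A_\mu\cap T|F)\le\sigma\dim(T|F), \tag{4}$$
*and (4) is strict unless $T\subseteq F$. Moreover, if $A'_\mu\subseteq A_\mu$ for all $\mu$ and $\sigma'\ge\sigma$, then $F_{\mathcal A'}(\sigma')\subseteq F_{\mathcal A}(\sigma)$.*

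*Proof.* The left side of (3) is $\deg F-\deg(F\cap T)$, so (3) follows by comparing $F$ with $F\cap T$. The left side of (4) is $\deg T-\deg(T\cap F)\le\deg(T+F)-\deg F$. Comparing $F$ with $T+F$ gives (4) and its strictness. Finally, (3) for $\mathcal A'$ shows that (4) cannot be strict at $T=F_{\mathcal A'}(\sigma')$. ∎

The values of $F_{\mathcal A}$ thus form a chain $0=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_u=V$, the Harder–Narasimhan filtration. Its *slopes* are $\sigma_i=\max\{\sigma:F_{\mathcal A}(\sigma)=F_i\}$ for $i\in[u]$. By continuity, both $F_{i-1}$ and $F_i$ are maximizers at $\sigma_i$. Hence
$$\deg F_i-\deg F_{i-1}=\sigma_i\dim(F_i|F_{i-1}). \tag{5}$$

## III. Problem Setup

The server has $N\ge2$ independent files $W_1,\dots,W_N$, each uniform on $\mathbb F_q^B$, and private randomness. The four phases are those of [4], [5].

(a) *Helper cache placement.* Cache $\lambda\in[\Lambda]$ receives a string $Z_\lambda$ of at most $MB$ symbols.

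(b) *User-to-cache association.* User $k\in[K]$ attaches to cache $\lambda_k$. The sorted loads $L_1\ge\dots\ge L_\Lambda$ form the association profile.

(c) *User cache placement.* User $k$ receives a key $U_k\in\mathbb F_q^B$.

(d) *Delivery.* Given the public demands $(d_1,\dots,d_K)\in[N]^K$, the server broadcasts a string $X$ of at most $RB$ symbols.

For every demand vector and every user $k$, we require
$$H(W_{d_k}|X,Z_{\lambda_k},U_k)=0. \tag{6}$$

**Definition 1.** Let $1\le\ell<\Lambda$. A scheme is *$\ell$-secretive* if, for every demand vector, every user $k$, and every set $J\ni\lambda_k$ of at most $\ell$ caches,
$$I(W_{[N]};Z_J,U_k)=0,\qquad I(W_{[N]\setminus\{d_k\}};X,Z_J,U_k)=0. \tag{7}$$

For $\ell=1$ this is the problem in [4], [5].

**Definition 2.** A scheme

- is *linear* if the helper contents, keys and transmissions are linear functions of the files and of independent uniform symbols;
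- has *linear keys* if $(U_1,\dots,U_K)$ is uniform on a subspace;
- has *uncoded keys* if every key symbol is a fixed member of a pool of independent uniform symbols;
- has *linear decoders* if, for every demand vector, each $W_{d_k}$ is a linear function of $(X,Z_{\lambda_k},U_k)$.

The last three properties allow arbitrary nonlinear helper placement and delivery. Linear schemes and schemes with uncoded keys have linear keys. The schemes in [4], [5] are linear and have uncoded keys.

The optimal rate of a class of schemes is the infimum of $R$ over that class and over $q$ and $B$. We call a rate *achievable* in the class if it is at least this infimum. Throughout,
$$m=\frac{M}{N-1}.$$

## IV. Main Results

We first record what the unit key size forces.

**Lemma 3.** *In an $\ell$-secretive scheme, let $J$ be a set of at most $\ell$ caches that together serve at least two users.*

*(a) If these users do not all demand the same file, then $(X,Z_J)$ is independent of $W_{[N]}$. Moreover, for each such user $k$, the key $U_k$ is a function of $(X,Z_{\lambda_k},W_{d_k})$.*

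*(b) The keys of these users are independent and uniform.*

*Proof.* (a) Take users $j,j'$ attached to $J$ with $d_j\ne d_{j'}$. Secrecy for $j'$ gives $I(W_{d_j};X,Z_J)=0$. Decoding and secrecy for $j$ give $I(W_{[N]\setminus\{d_j\}};X,Z_J,W_{d_j})=0$. The chain rule now gives the independence. With $Y=(X,Z_{\lambda_k})$, it follows from (6) that
$$H(U_k|Y,W_{d_k})=H(U_k|Y)-H(W_{d_k}|Y)\le B-B=0 .$$

(b) Let user $k$ demand file 1 and all others file $N$. By (a), the other keys in $J$ are functions of $(X,Z_J,W_N)$. Also,
$$H(U_k|X,Z_J,W_N)\ge H(W_1|X,Z_J,W_N)=B .$$
So $U_k$ is uniform given the other keys. ∎

**Proposition 1.** *If $\ell\ge2$ and $K\ge2$, every $\ell$-secretive scheme with uncoded keys has $R\ge K-\Lambda M-N$.*

*Proof.* By Lemma 3(b), any two keys are independent and uniform. No pool symbol is therefore used twice, and $H(U_{[K]})=KB$. For a nonconstant demand vector, Lemma 3(a) shows that every key is a function of $(X,Z_{[\Lambda]},W_{[N]})$. This tuple has entropy at most $(R+\Lambda M+N)B$. ∎

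Coded keys restore the multicasting gain.

**Theorem 1.** *Let $0\le t\le\Lambda-\ell$ be an integer and let $q\ge\Lambda$. There is a linear $\ell$-secretive scheme with $B=\binom{\Lambda-\ell}{t}$ and $M=\frac{(N-1)t}{\Lambda-\ell+1-t}$ whose rate, for every profile, is at most*
$$\sum_{r=1}^{\ell}L_r+\sum_{r=\ell+1}^{\Lambda}L_r\,\frac{\binom{\Lambda-r}{t}}{\binom{\Lambda-\ell}{t}}. \tag{8}$$
*Users attached to any $\ell$ caches may also pool their keys without learning about the files that none of them demanded. For $\ell=1$, the keys can be taken uncoded.*

The proof is in Section V. For $\ell=1$, (8) is the rate of [4], with $N-1$ in place of $N$ in the memory.

For $n\ge2$, define the convex decreasing function
$$g_n(m)=\frac{n(1+m)}{1+(n+1)m}.$$
It passes through the points $\big(\frac t{n-t},\frac n{t+1}\big)$, $t=0,\dots,n-1$. Let $\bar g_n$ interpolate these points linearly and equal 1 for $m\ge n-1$. Then $\bar g_n$ is convex and nonincreasing. For equal loads $L$ and $n=\Lambda-\ell+1$, Theorem 1 and memory sharing achieve
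$$R_0(M)=L\big(\ell-1+\bar g_n(m)\big). \tag{9}$$

The next theorem is the matching lower bound. It holds for every $q$ and $B$, even if the association is known when the helpers are filled.

**Theorem 2.** *Suppose that $\Lambda'>\ell$ caches each serve at least $L\ge N$ users, and put $n=\Lambda'-\ell+1$. An $\ell$-secretive scheme satisfies*
$$R\ge L(\ell-1+\gamma)-\Lambda'M-N$$
*in each of the following cases:*

*(a) it is linear, and $\gamma=\bar g_n(m+n^2N/L)$;*

*(b) it has linear keys or linear decoders, and $\gamma=g_n\big(m+2\sqrt{n^3N/L}\big)$;*

*(c) $\ell=1$, it has uncoded keys, and $\gamma=\bar g_n\big(m+2\sqrt{n^3N/L}\big)$.*

The proof is in Section VI.

**Corollary 1.** *Let every cache serve $L\ge N$ users, and put $n=\Lambda-\ell+1$. For every $M\ge0$, the optimal linear rate satisfies*
$$R_0(M)-\big(\tfrac12n^4N+\Lambda M+N\big)\le R^*_{\rm lin}(M)\le R_0(M).$$
*Now fix $N,\Lambda,\ell,M$ and let $L\to\infty$. At the corner points, the optimal rate with linear keys or linear decoders is $(1+o(1))R_0(M)$. For $\ell=1$ and uncoded keys, this holds at every $M$.*

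*Proof.* Combine (9) with Theorem 2. The slope of $\bar g_n$ is at most $n(n-1)/2$ in absolute value, and $g_n=\bar g_n$ at the corner points. ∎

Each further cache that a user may read thus adds $L$ to the optimal linear rate and removes one cache from the multicasting, up to the additive constant.

**Theorem 3.** *For every profile, every $\ell$-secretive scheme satisfies*
$$R\ge\sum_{r=1}^{\Lambda}L_r\big(1-(r-\ell)^+m\big)^+-\Lambda(M+N)-N .$$

The proof is in Section VI-D.

**Corollary 2.** *If $m\le1/(\Lambda-\ell)$, then Theorem 1 with memory sharing is within $\Lambda(M+N)+N$ of the unrestricted optimum, for every profile. For equal loads and fixed $N,\Lambda,\ell,M$, the unrestricted optimum is at least $(\frac12-o(1))R_0(M)$ as $L\to\infty$.*

*Proof.* In the first range, the sum in Theorem 3 is the linear interpolation of (8) between $t=0$ and $t=1$. For larger $m$ and equal loads, that sum is
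$$L\Big(\ell-1+\sum_{j\ge0}(1-jm)^+\Big)\ge L\Big(\ell-1+\frac{1+1/m}2\Big),$$
because the trapezoidal rule overestimates the integral of a convex function. It remains to check that $\bar g_n(m)\le1+1/m$. Between corners $t$ and $t+1$ we have $\bar g_n(m)\le\frac n{t+1}\le1+\frac1m$, and beyond the last corner $\bar g_n=1$. ∎

The last theorem removes the need to deliver keys after the association.

**Theorem 4.** *Suppose that the keys must be placed before the association, knowing only that no cache will serve more than $L$ users. For $M>0$ and $n=\Lambda-\ell+1$, linear $\ell$-secretive schemes achieve both of the rates*
$$L\Big(\ell+\frac{N-1}{M}\Big)\qquad\text{and}\qquad L\Big(\ell-1+\big(1+n^{-1/2}\big)\bar g_n(m)\Big).$$

The proof is in Section V-H.

**Corollary 3.** *Fix $N$, $\ell$ and $M>0$. Let $\Lambda\to\infty$ and $L_1\to\infty$, with $L_r/L_1\to1$ for each fixed $r$. The optimal rate with linear keys or linear decoders is*
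$$(1+o(1))\,L_1\Big(\ell+\frac{N-1}{M}\Big),$$
*and it is attained with keys placed before the association.*

*Proof.* Theorem 4 gives the upper bound. For the lower bound, apply Theorem 2(b) with $\Lambda'$ fixed, and then use $g_n(m)\to1+1/m$ as $n\to\infty$. ∎

## V. A Secretive Scheme for Roaming Users

### A. The Key Code and the Shares

Take $\nu\le q$ *slots*, a threshold $1\le e<\nu$, and $0\le t\le D:=\nu-e$. For distinct $\alpha_1,\dots,\alpha_\nu\in\mathbb F_q$, put
$$v_s=\frac{(1,\alpha_s,\dots,\alpha_s^{D-1})}{\prod_{j\ne s}(\alpha_s-\alpha_j)}\in\mathbb F_q^D .$$
Any $D$ of these vectors form a basis. Since $D-1\le\nu-2$, Lagrange interpolation gives $\sum_sv_s=0$.

The *key code* $\mathcal C\subseteq E_t^\nu$ consists of the words $c$ for which some $y\in E_{t+1}$ satisfies
$$\sum_sv_s(i)\,c_s=\iota_iy\qquad\text{for all }i\in[D]. \tag{10}$$
A *sharing* of $x\in E_t$ is a uniformly random solution $z\in E_{t-1}^\nu$ of
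$$\sum_sv_s(i)\,z_s=\iota_ix\qquad\text{for all }i\in[D]. \tag{11}$$

**Lemma 4.**

*(a) Sharings exist, and any $e$ shares $z_s$ are jointly uniform for every $x$.*

*(b) Every constant word lies in $\mathcal C$. If $z$ is a sharing of $x$, then for every slot $j$ the word with entries $\mathbf 1_{s=j}\,x-v_j\wedge z_s$ lies in $\mathcal C$.*

*(c) The projection of $\mathcal C$ on any $a$ slots has dimension at most $\sum_{r=1}^a\min\{\binom Dt,\binom{\nu-r}t\}$.*

*Proof.* (a) In (11), any $e$ entries can be chosen freely, and they determine the other $D$.

(b) A constant word satisfies (10) with $y=0$. For the second word, (11) and (2) show that the left side of (10) is
$$v_j(i)\,x-v_j\wedge\iota_ix=\iota_i(v_j\wedge x).$$

(c) The claim is trivial for $a\le e$, so let $a>e$. A codeword determines $y$. Conversely, $y$ and any $e$ entries can be chosen freely and determine the codeword. Hence $\dim\mathcal C=e\binom Dt+\binom D{t+1}$.

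For a set $T$ of $t+1$ slots, apply (1) to $y=\bigwedge_{s\in T}v_s$. This gives a codeword $c^T$ supported on $T$, with entries $c^T_s=\pm\bigwedge_{j\in T\setminus\{s\}}v_j$. For the sets $T$ that avoid the $a$ given slots, the elements $y$ are linearly independent. The projection therefore has dimension at most
$$e\binom Dt+\binom D{t+1}-\binom{\nu-a}{t+1}=e\binom Dt+\sum_{r=e+1}^a\binom{\nu-r}t .\qquad∎$$

For Theorem 1, we take one slot for each helper cache, so $\nu=\Lambda$ and $e=\ell$.

### B. Helper Cache Placement Phase

View the files as elements of $E_t$. For each $f<N$, independently draw a sharing $z^f$ of $W_f-W_N$, and put $z^N=0$. Cache $s$ stores $z^1_s,\dots,z^{N-1}_s$. The memory is
$$M=(N-1)\binom D{t-1}\Big/\binom Dt=\frac{(N-1)t}{D+1-t}.$$

### C. Association and User Cache Placement Phases

For $p\in[L_1]$, *layer* $p$ consists of the $p$-th user of every cache that has at least $p$ users. For each layer the server draws an independent uniform $\kappa\in\mathcal C$. The user of that layer at cache $s$ stores $\kappa_s$, which has the size of one file.

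If $\ell=1$, the entries $c^T_s$ with $T\ni s$ form a basis of $E_t$ for each $s$. The $\binom\Lambda{t+1}$ words $c^T$ are then independent, and so form a basis of $\mathcal C$. Storing $\kappa_s$ is equivalent to storing the coefficients of $\kappa$ with $T\ni s$. These are uncoded keys.

### D. Delivery Phase and Decoding

Consider a layer that occupies the set $I$ of slots, and let $d_j$ be the demand in slot $j\in I$. The server forms the word
$$Y_s=\kappa_s+W_N+\sum_{j\in I}\Big(\mathbf 1_{s=j}(W_{d_j}-W_N)-v_j\wedge z_s^{d_j}\Big),\qquad s\in[\nu].$$
By Lemma 4(b), $Y\in\mathcal C$. The server sends the coordinates of $(Y_s)_{s\in I}$ in a fixed basis of the projection of $\mathcal C$ on $I$. The user in slot $s\in I$ computes
$$W_{d_s}=Y_s-\kappa_s+\sum_{j\in I}v_j\wedge z_s^{d_j}. \tag{12}$$

### E. Proof of Secrecy

Let $J$ contain at most $\ell$ caches. By Lemma 4(a), $Z_J$ is independent of the library. The keys are independent of the library and the shares, which gives the first condition in (7).

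In each layer, $Y$ is a fresh uniform codeword plus a codeword determined by the files and shares. So $X$ is independent of the files and shares, and $(X,Z_J)$ is independent of $W_{[N]}$. By (12), the key of a user $k$ attached to $J$ is a function of $(X,Z_J,W_{d_k})$. The view of any set of such users is thus a function of $(X,Z_J)$ and their demanded files. It is therefore independent of the remaining files.

### F. Calculation of Rate

Exactly $L_r$ layers occupy at least $r$ slots. Summing Lemma 4(c) over the layers and dividing by $\binom Dt$ gives (8). This proves Theorem 1. ∎

### G. Example: $\Lambda=4$, $\ell=2$, $t=1$

Each file is a column vector in $\mathbb F_5^2$. The vectors $(1,0),(0,1),(1,2),(3,2)$ are pairwise independent and sum to zero, so they can serve as $v_1,\dots,v_4$. A sharing of $x$ consists of four scalars with $\sum_sz_sv_s=x$. Hence $M=(N-1)/2$.

A word $c$ belongs to $\mathcal C$ when $\sum_sv_sc_s^{\mathsf T}$ is skew-symmetric. For the word in Lemma 4(b), this matrix is $v_jx^{\mathsf T}-xv_j^{\mathsf T}$. Skew-symmetry imposes three constraints on eight symbols, so a full layer needs five symbols.

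With $L$ users per cache, the rate is $5L/2$. By Theorem 3, this is optimal among all schemes up to an additive constant. By Proposition 1, uncoded keys need rate $4L-O(1)$.

### H. Keys Placed Before the Association

Add dummy users so that $K=\Lambda L$, and take $\nu=\Lambda L$ and $e=\ell L$. Assign $L$ of the *positions* $1,\dots,\nu$ to each cache. Split each file into $\nu!$ parts, indexed by the permutations of $[\nu]$.

For part $\pi$, draw independent sharings as in Section V-B. Each cache stores the shares of slot $\pi(p)$ for each of its positions $p$. For every permutation $\pi'$, draw an independent uniform codeword and give its entry $\pi'(k)$ to user $k$. None of this depends on the association.

Once the association is known, choose a bijection $\beta$ from users to positions that sends each real user to a position of its own cache. Deliver part $\pi$ as a single layer, using the codeword indexed by $\pi'=\pi\circ\beta$. User $k$ has access to both the key and the shares of slot $\pi(\beta(k))$, so it can apply (12). Each codeword is used once, and $\ell$ caches hold only $e$ slots of each part. The secrecy proof therefore applies unchanged.

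With $D=(n-1)L$, we obtain
$$m=\frac{Lt}{D+1-t},\qquad R=\ell L+\frac{D-t}{t+1},\qquad t=0,\dots,D. \tag{13}$$
Given $m>0$, take the largest $t$ whose memory fits. Either $t=D$, or $m<L(t+1)/(D-t)$. In both cases $R\le L(\ell+1/m)$, which is the first rate in Theorem 4.

Now let $m=t/(n-t)$ with $1\le t\le n-1$. The scheme (13) with the same $t$ fits this memory, because $D+1-t\ge L(n-t)$. Using the better of this scheme and the previous one gives
$$\frac RL\le\ell-1+\min\Big\{\frac{n+t}{t+1},\frac nt\Big\}=\ell-1+\frac n{t+1}\Big(1+\min\Big\{\frac tn,\frac1t\Big\}\Big).$$
The last minimum is at most $n^{-1/2}$. At $t=0$, (13) gives $R/L=\ell-1+n$. Memory sharing gives the second rate and proves Theorem 4. ∎

## VI. Lower Bounds and Optimality

### A. Reduction to Subspaces

Assume the hypotheses of Theorem 2, and select $L$ users at each of the $\Lambda'$ caches. Let $P$ be the $\mathbb F_q$-span of their key symbols, viewed as random variables. We claim that
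$$\dim P\le(R+\Lambda'M+N)B. \tag{14}$$
Take a demand vector in which each of these caches sees two different demands. By Lemma 3(a), the selected keys are functions of $X$, the contents of the $\Lambda'$ caches, and the library. For linear keys, $\dim P$ is the joint entropy of the selected keys, and (14) follows.

For linear decoders, the matrix that multiplies $U_k$ in the decoder is invertible, because $W_{d_k}$ is independent of $(X,Z_{\lambda_k})$. The keys are then linear functions of these at most $(R+\Lambda'M+N)B$ symbols, and (14) follows again.

Let $J_0$ consist of $\ell-1$ of the $\Lambda'$ caches, and label the others $1,\dots,n$. Let $V$ be the quotient of $P$ by the span of the selected key symbols in $J_0$. Let $P_\mu\subseteq V$ be spanned by the selected key symbols of cache $\mu$, and put $\mathcal P=(P_1,\dots,P_n)$. By Lemma 3(b) for $J_0\cup\{\mu\}$, these $LB$ symbols form a basis of $P_\mu$, and $\dim V=\dim P-(\ell-1)LB$. It remains to prove that $\dim V\ge LB\gamma$.

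Put $\psi(x)=x/(n-x)$. We will construct a random variable $\Sigma\in[1,n]$ such that
$$\dim V\ge LB\,\mathbb E\frac n\Sigma,\qquad \mathbb E\,\psi(\Sigma-1)\le m+\varepsilon, \tag{15}$$
where $\varepsilon$ is the term added to $m$ in Theorem 2. Informally, $\Sigma$ counts the caches that share a typical key symbol. Since $n/\Sigma=g_n(\psi(\Sigma-1))$, Jensen's inequality turns (15) into $\dim V\ge LB\,g_n(m+\varepsilon)$. If $\Sigma$ is integer valued, the same argument works with $\bar g_n$.

We test the scheme on random demands. Put $w=N-1$. Independently for each $\mu\in[n]$, choose a uniformly random set $S_\mu$ of $w$ selected users at cache $\mu$. They demand the files $1,\dots,w$, one each. All other users in the network demand file $N$.

Let $A_\mu\subseteq P_\mu$ be spanned by the key symbols of the selected users outside $S_\mu$, and put $\mathcal A=(A_1,\dots,A_n)$. Define
$$h(T)=H(T|X,W_N,Z_{J_0}).$$
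Since $L\ge N$, Lemma 3(a) applies to each $J_0\cup\{\mu\}$. The keys in $J_0$ are therefore fixed by the conditioning, so $h$ is a rank function on $V$.

The same lemma shows that $Z_\mu$ and the conditioning determine $A_\mu$, and that together they are independent of $W_{[w]}$. Adding the $wB$ key symbols of $S_\mu$ reveals $W_{[w]}$, so those symbols are conditionally uniform. Consequently
$$h(A_\mu)\le MB,\qquad h(T|A_\mu)=\dim(T|A_\mu)\quad\text{for }T\subseteq P_\mu. \tag{16}$$

Let $G\subseteq V$ be a subspace that does not depend on $S_\lambda$. Averaging over $S_\lambda$ gives
$$\mathbb E_{S_\lambda}\,h(G|A_\lambda)\ge\frac wL\dim(G\cap P_\lambda). \tag{17}$$
To see this, put $T=G\cap P_\lambda$, and choose $\dim T$ coordinates of $P_\lambda$ onto which $T$ projects bijectively. Then $\dim(T|A_\lambda)$ is at least the number of these coordinates that belong to users in $S_\lambda$. Each does so with probability $w/L$, and (16) gives (17).

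### B. Linear Keys or Linear Decoders

**Lemma 5.** *For every family $\mathcal A$ of $n$ subspaces and every rank function $h$,*
$$\int_0^{n-1}\psi'(\sigma)\sum_\mu h\big(F_{\mathcal A}(\sigma)\,|\,A_\mu\big)\,d\sigma\le\sum_\mu h(A_\mu).$$

*Proof.* Let $F_i$ and $\sigma_i$ be the filtration and slopes of $\mathcal A$. If $\sigma_i>0$, then by (3), Lemma 1 applies to the images of the $A_\mu\cap F_i$ in $F_i/F_{i-1}$, with weights $1/\sigma_i$. Thus
$$\sigma_i\,h(F_i|F_{i-1})\le\sum_\mu h(A_\mu\cap F_i|F_{i-1})\le\sum_\mu\big(h(A_\mu\cap F_i)-h(A_\mu\cap F_{i-1})\big).$$
This also holds when $\sigma_i=0$.

Put $v(\sigma)=h(F_{\mathcal A}(\sigma))$ and $y(\sigma)=\int_\sigma^nv$. Summing over the $i$ with $\sigma_i\ge\sigma$ gives
$$\sigma v(\sigma)+y(\sigma)\le\sum_\mu h\big(A_\mu\cap F_{\mathcal A}(\sigma)\big). \tag{18}$$
Now use $h(F|A)\le h(F)-h(A\cap F)$. For all but finitely many $\sigma<n$,
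$$\sum_\mu h\big(F_{\mathcal A}(\sigma)|A_\mu\big)\le(n-\sigma)v(\sigma)-y(\sigma)=-(n-\sigma)^2\frac d{d\sigma}\frac{y(\sigma)}{n-\sigma}.$$
Since $\psi'(\sigma)=n/(n-\sigma)^2$, the integral in the lemma is at most $y(0)$. By (18) at $\sigma=0$, this is at most $\sum_\mu h(A_\mu)$. ∎

*Proof of Theorem 2(b).* Define $\Sigma$ by
$$\Pr[\Sigma\ge\sigma]=\frac1{nLB}\sum_\mu\dim\big(P_\mu\cap F_{\mathcal P}(\sigma)\big).$$
The $P_\mu$ span $V$, so (4) cannot be strict for $\sigma=1$ and $T=V$. Hence $F_{\mathcal P}(1)=V$ and $\Sigma\in[1,n]$. By (5), the first part of (15) holds with equality.

For the second part, we show that deleting one cache, and a few users from every other cache, lowers most slopes by little more than one. Fix $\lambda\in[n]$, $\sigma\ge0$ and $\delta>0$. Let $\mathcal A'$ be $\mathcal A$ with $A_\lambda$ replaced by zero, and put
$$G=F_{\mathcal A'}(\sigma),\qquad F=F_{\mathcal P}(\sigma+1+\delta),\qquad c=\dim(F|G).$$
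Each $A_\mu$ has codimension $wB$ in $P_\mu$. By (3) for $\mathcal P$ and (4) for $\mathcal A'$,
$$
\begin{aligned}
(\sigma+1+\delta)c&\le\sum_\mu\dim(P_\mu\cap F|G)\\
&\le c+nwB+\sum_{\mu\ne\lambda}\dim(A_\mu\cap F|G)\\
&\le c+nwB+\sigma c .
\end{aligned}
$$
Hence $c\le nwB/\delta$, and so $\dim(G\cap P_\lambda)\ge\dim(F\cap P_\lambda)-nwB/\delta$.

The space $G$ does not depend on $S_\lambda$, and it lies in $F_{\mathcal A}(\sigma)$ by Lemma 2. Apply (17) and sum over $\lambda$:
$$\mathbb E\sum_\lambda h\big(F_{\mathcal A}(\sigma)|A_\lambda\big)\ge nwB\Big(\Pr[\Sigma\ge\sigma+1+\delta]-\frac{nw}{\delta L}\Big).$$
Integrate against $\psi'$ on $[0,n-1]$, and use Lemma 5 and (16). Since $\psi(n-1)=n-1$ and $\psi'\le n$ on this interval,
$$m\ge\mathbb E\,\psi\big((\Sigma-1-\delta)^+\big)-\frac{n^2N}{\delta L}\ge\mathbb E\,\psi(\Sigma-1)-n\delta-\frac{n^2N}{\delta L}.$$
Taking $\delta=\sqrt{nN/L}$ proves (15) with $\varepsilon=2\sqrt{n^3N/L}$. ∎

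*Proof of Theorem 2(c).* The pool symbols in the selected keys form a basis of $V$, and each $P_\mu$ is a coordinate subspace. Let symbol $i$ occur at $c_i$ caches. A subspace $T$ in echelon form has $\dim T$ leading coordinates. The leading coordinates of $T\cap P_\mu$ are among these and belong to $P_\mu$. It follows that
$$\max_T(\deg T-\sigma\dim T)=\sum_i(c_i-\sigma)^+,$$
with the maximum attained at a coordinate subspace. The slopes of $\mathcal P$ are the break points of this function, so they are integers. The variable $\Sigma$ in the preceding proof is therefore integer valued. ∎

### C. Linear Schemes

Coded keys can have fractional slopes. For a linear scheme we use a different construction, which gives integer levels.

Let $\mathcal A$ be any family of $n$ subspaces over a field that contains distinct elements $\alpha_1,\dots,\alpha_n$. For $r\ge1$, define
$$\Gamma_r=\Big\{a\in\prod_\mu A_\mu:\ \sum_\mu\alpha_\mu^ia_\mu=0\ \text{ for }0\le i\le r-2\Big\}.$$
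Then $\Gamma_1=\prod_\mu A_\mu$ and $\Gamma_{n+1}=0$. Let $A^{(r)}_\mu$ be the projection of $\Gamma_r$ on coordinate $\mu$, and put $p_r=\sum_\mu\dim A_\mu^{(r)}$. Finally, let
$$G_\lambda^{(r)}(\mathcal A)=\Big\{\sum_{\mu\ne\lambda}\frac{a_\mu}{\alpha_\lambda-\alpha_\mu}:\ a\in\Gamma_r,\ a_\lambda=0\Big\}. \tag{19}$$
This space does not depend on $A_\lambda$.

**Lemma 6.** *Put $\Delta_r=\psi(r)-\psi(r-1)$. Then $A_\lambda^{(r+1)}\subseteq G_\lambda^{(r)}(\mathcal A)$, and*
$$\sum_{r=1}^n\frac{p_r-p_{r+1}}r\le\dim\sum_\mu A_\mu, \tag{20}$$
$$\sum_{r=1}^{n-1}\Delta_r\sum_\lambda\dim\big(G_\lambda^{(r)}(\mathcal A)\,|\,A_\lambda\big)\le\sum_\mu\dim A_\mu. \tag{21}$$

*Proof.* Put $x_r=\dim\Gamma_r-\dim\Gamma_{r+1}$. This is the dimension of $\{\sum_\mu\alpha_\mu^{r-1}a_\mu:a\in\Gamma_r\}$. The map $a\mapsto(\alpha_\mu a_\mu)_\mu$ sends $\Gamma_{r+1}$ into $\Gamma_r$, so these spaces decrease with $r$. The numbers $y_r=x_r-x_{r+1}$ are therefore nonnegative, and
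$$\sum_jy_j=\dim\sum_\mu A_\mu,\qquad\sum_jj\,y_j=\sum_jx_j=p_1 .$$
The family $(A_\mu^{(r)})_\mu$ has the same $\Gamma_j$, and hence the same $x_j$, for $j\ge r$. Its own first $r-1$ numbers are at least $x_r$. The last identity, applied to this family, gives
$$p_r\ge rx_r+\sum_{j>r}x_j=\sum_{j\ge r}j\,y_j. \tag{22}$$
The left side of (20) equals $p_1-\sum_{r\ge2}\frac{p_r}{r(r-1)}$. By (22), it is at most
$$\sum_jj\,y_j\Big(1-\sum_{r=2}^j\frac1{r(r-1)}\Big)=\sum_jy_j .$$
This proves (20).

For $a\in\Gamma_{r+1}$, put $a'_\mu=(\alpha_\mu-\alpha_\lambda)a_\mu$. Then $a'\in\Gamma_r$ and $a'_\lambda=0$. Since $\sum_\mu a_\mu=0$, the map $a\mapsto a'$ is injective, and the sum in (19) sends $a'$ to $a_\lambda$. This proves the inclusion.

It also shows that the map in (19), taken modulo $A_\lambda$, has a kernel of dimension at least $\dim\Gamma_{r+1}$. Its domain has dimension $\dim\Gamma_r-\dim A_\lambda^{(r)}$. Hence, by (22),
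$$\sum_\lambda\dim\big(G_\lambda^{(r)}(\mathcal A)|A_\lambda\big)\le nx_r-p_r\le\sum_{j=r}^{n-1}(n-j)y_j .$$
Multiply by $\Delta_r$ and sum over $r$. Since $(n-j)\psi(j)=j$, the result is at most $\sum_jj\,y_j=p_1$. This proves (21). ∎

*Proof of Theorem 2(a).* In a linear scheme, $h(T)=\dim\phi(T)$, where $\phi$ is reduction modulo the span of the symbols of $(X,W_N,Z_{J_0})$. Extend scalars to a field with at least $n$ elements, and define $h$ by the same formula. The second part of (16) says that $\phi$ embeds $P_\mu/A_\mu$ in $\phi(V)/\phi(A_\mu)$. So (16) and (17) remain valid after the extension.

Apply Lemma 6 to $\mathcal P$, and define an integer-valued $\Sigma$ by $\Pr[\Sigma\ge r]=p_r/(nLB)$. Then (20) is the first part of (15).

Passing from $\mathcal P$ to $\mathcal A$ imposes at most $nwB$ linear conditions on the tuples in (19). Thus $G_\lambda^{(r)}(\mathcal A)$ has codimension at most $nwB$ in $G_\lambda^{(r)}(\mathcal P)$, which contains $P_\lambda^{(r+1)}$. Since $G_\lambda^{(r)}(\mathcal A)$ does not depend on $S_\lambda$, (17) gives
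$$\mathbb E\sum_\lambda h\big(G_\lambda^{(r)}(\mathcal A)|A_\lambda\big)\ge nwB\Big(\Pr[\Sigma\ge r+1]-\frac{nw}L\Big).$$
On the other hand, $\phi$ maps $G_\lambda^{(r)}(\mathcal A)$ into $G_\lambda^{(r)}(\phi\mathcal A)$. Applying (21) to $\phi\mathcal A$ and using (16), we obtain
$$\sum_{r=1}^{n-1}\Delta_r\sum_\lambda h\big(G_\lambda^{(r)}(\mathcal A)|A_\lambda\big)\le nMB .$$
Together these give $m\ge\mathbb E\,\psi(\Sigma-1)-n(n-1)w/L$. This proves (15) with $\varepsilon=n^2N/L$, and completes the proof of Theorem 2. ∎

### D. Unrestricted Schemes

We prove Theorem 3 by successive conditioning, in the spirit of [8], [17]. Label the caches by decreasing load, and keep those with $L_r>N$. At each of them, reserve two users who always demand files 1 and $N$, respectively. Divide as many of its other users as possible into blocks of size $w=N-1$. The blocks at cache $r$ cover at least $L_r-N$ users.

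Order the blocks by cache, and consider a block $S$ at cache $r$. Let its users demand files $1,\dots,w$, and let all other unreserved users demand file $N$. By Lemma 3(a), the keys of the earlier blocks are functions of $(X,W_N,Z_{[r]})$. The same lemma shows that $X$ and any $\min(r,\ell)$ of these caches are jointly independent of the library. Therefore
$$H(U_S|\text{keys of earlier blocks})\ge H(W_{[w]}|X,W_N,Z_{[r]})\ge wB\big(1-(r-\ell)^+m\big)^+ .$$
Sum over the blocks. By Lemma 3(a), their keys have joint entropy at most $(R+\Lambda M+N)B$. At most $N$ users per cache were left out, so Theorem 3 follows. ∎

## VII. Conclusion

For a fixed library and equally loaded caches, we determined the optimal rate of linear secretive coded caching with unit keys, up to a constant independent of the number of users. The result covers the standard model and users who read several helper caches. At the corner points, nonlinear helper placement and delivery give no first-order gain as long as the keys or the decoders are linear.

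Three questions remain open. When both keys and decoders are nonlinear, our bounds for equal loads differ by a factor of up to 2 beyond the first segment. For unequal loads, we have matching bounds only in the ranges of Corollaries 2 and 3. Finally, our subpacketization can be exponential in $\Lambda$, and it is much larger in Theorem 4. It would be useful to combine coded keys with the low subpacketization of PDAs.
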